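\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathrm U}\newcommand{\SU}{\mathrm{SU}}\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\cW}{\mathcal W}\newcommand{\cI}{\mathcal I}\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}\newcommand{\cO}{\mathcal O}
\newcommand{\fg}{\mathfrak g}\newcommand{\ft}{\mathfrak t}
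\newcommand{\hW}{\widehat W}\newcommand{\I}{\mathrm i}
\newcommand{\dif}{\,\mathrm d}

\begin{document}

\title[Closure of the Wilson loop calculus]{Closure of the Wilson loop calculus for irreducible representations of compact connected Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the classical groups, the loop equations of lattice gauge theory involve only Wilson loops, and Haar and Brownian expectation values of products of traces are again polynomials in traces. We prove the converse: a compact connected irreducible group of unitary matrices with any one of these three properties is conjugate to $\U(N)$, $\SU(N)$, $\SO(N)$ or $\Sp(N/2)$. Without irreducibility, its commutator subgroup must still be a direct product of classical groups. For $G_2$ in its $7$-dimensional representation we determine what is missing. Every conjugation-invariant polynomial in any number of group elements is a linear combination of products of traces with at most one further factor, namely the octonionic term found by Diez and Miaskiwskyi. The loop equations of $G_2$ therefore close on this larger class of observables.
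\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many calculations in random matrix theory and lattice gauge theory come down to integrals over a compact matrix group $G$ of the form
\begin{equation}\label{eq:intro}
\int_G \prod_r \tr\bigl(c_{r,1}g^{\pm1}\cdots c_{r,n_r}g^{\pm1}\bigr)\,\nu(g)\dif g,\qquad c_{r,i}\in G .
\end{equation}
For the classical groups, these calculations never leave the class of traces. If $\nu=1$, the Weingarten calculus expresses \eqref{eq:intro} as a polynomial in traces of words in the coefficients \cite{CS}. The same holds if $\nu$ is the heat kernel \cite{Dah}. For the Wilson action, the loop equations of Chatterjee \cite{Cha} and Jafarov \cite{Jaf} relate products of Wilson loops to other products of Wilson loops. This closure property underlies the expansions of lattice gauge theory in strings and surfaces \cite{Cha,CPS}.

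Diez and Miaskiwskyi \cite{DM} derived loop equations for every compact Lie group and every irreducible representation, in terms of two operations called merging and twisting. For $G_2$, they met terms built from the octonionic structure constants and judged it unlikely that these reduce to Wilson loops. This cannot be read off from the formulas, because traces on a small group satisfy additional identities and words of any length may enter. Two questions arise. For which groups and representations does the calculus close? And what has to be added for $G_2$, where each further merging could produce a more complicated network?

Our first main result, Theorem~\ref{thm:main}, answers the first question for all irreducible representations of all compact connected groups. Closure holds only if the image is $\U(N)$, $\SU(N)$, $\SO(N)$ or $\Sp(N/2)$ in its defining form. By Theorem~\ref{thm:equiv}, it makes no difference whether closure is required of the loop equations, of Brownian expectation values or of Haar integrals. In particular, no other irreducible connected group has a Weingarten calculus in terms of traces alone. For reducible representations, Theorem~\ref{thm:groups} gives a necessary condition on the group.

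Theorem~\ref{thm:equiv} also identifies closure with the property that traces generate all invariants of the normalizer of $G$. Our classification is thus a converse to the theorem of Procesi \cite{Pro}. Vinberg \cite{Vin} showed that, for at least two variables, these invariants form the normalization of the trace algebra, and Losev \cite{Los} studied the analogue for Lie algebras. Lawton and Sikora \cite[Question~9]{LS} asked whether the two algebras agree for representations of minimal dimension; we decide this for every irreducible representation. Much of the earlier work concerns the different question of what traces in \emph{all} representations detect, see \cite{Lar,Lev,Sik,Yu}. The obstructions found there do not depend on the representation, and they do not apply to $G_2$, whose traces separate orbits \cite{Lar}.

Our second main result, Theorem~\ref{thm:G2}, is a first fundamental theorem for simultaneous conjugation in $G_2$. Mattes \cite{Mat} proved that chord diagrams in the sense of \cite{AMR}, with arbitrarily many chords, yield all invariants. We show that one chord is enough, however many group elements are involved. The octonionic term thus plays the same role for $G_2$ as the Pfaffian does for $\SO(2n)$.

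Several of our tools have precedents. The principle that an algebra stable under the Laplacian is as large as possible appears, for Euclidean spaces, in work of Mendes and Radeschi \cite{MR}; we derive our version from a theorem of Schrijver \cite{Schr}. Our obstruction on the maximal torus is akin to the failure of polarizations to generate vector invariants \cite{Schw}. The proof for $G_2$ adapts Kempf's collapsing method \cite{Kem} and uses a Tate resolution \cite{Tat}. The passage from groups to representations is arithmetic. Zeros of the character at elements of finite order force the dimension of the representation to divide an explicit polynomial in the rank.

The obstruction on the torus is easy to see for $G_2$. There the character is $\chi=1+2\sum_i\cos\theta_i$ with $\theta_1+\theta_2+\theta_3=0$, and the merger of two torus elements is $\cM(a,b)=\langle\nabla\chi(a),\nabla\chi(b)\rangle$. Take the involutions $\gamma_1=(0,\pi,-\pi)$ and $\gamma_2=(\pi,0,-\pi)$. The Hessian $Q_i$ of $\chi$ at $\gamma_i$ is the form $2|\theta|^2-4\theta_i^2$, and
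\[
\cM(\gamma_1e^X,\gamma_2e^Y)=\langle Q_1X,Q_2Y\rangle+\text{higher order terms}.
\]
Since $Q_1$ and $Q_2$ do not commute, this bilinear term is not symmetric in $X$ and $Y$. On the other hand, a Wilson loop takes the form $\chi(\gamma e^{jX+kY})$ with $\gamma^2=1$. It has no linear term and a symmetric bilinear term, and so does every polynomial in Wilson loops. Hence $\cM$ is not such a polynomial.

\section{Setting}

\subsection{Wilson loops and invariants}
Wilson loops only see the image of a representation. We therefore fix a finite-dimensional complex Hilbert space $V$ and a compact connected subgroup $G\subseteq\U(V)$, with Lie algebra $\fg$ and character $\chi=\tr|_G$.

A \emph{polynomial} on $G^n$ is a polynomial in the entries of $g_1^{\pm1},\dots,g_n^{\pm1}$. A \emph{Wilson loop} is a function $\tr w(g_1,\dots,g_n)$, where $w$ is a word in the $g_i^{\pm1}$. Let $\cW_n$ be the complex algebra generated by the Wilson loops. Let $H$ be the normalizer of $G$ in $\U(V)$, and let $\cI_n$ be the algebra of polynomials on $G^n$ that are invariant under simultaneous conjugation by $H$. Clearly $\cW_n\subseteq\cI_n$.

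\subsection{Merging and twisting}
Let $\kappa$ be an $\mathrm{Ad}_G$-invariant inner product on $\fg$ with orthonormal basis $\xi^a$. It defines a Laplacian $\Delta$, a heat kernel $p_t$ and the split Casimir operator $K=\sum_a\xi^a\otimes\xi^a$. Put
\[
\cM(x,y)=\sum_a\tr(x\xi^a)\tr(y\xi^a),\qquad \cT(x,y)=\sum_a\tr(x\xi^ay\xi^a).
\]
Up to sign, the merging and twisting terms in the loop equations of \cite[Section~3]{DM} are these two functions evaluated on words.

\begin{definition}
The loop equations of $G$ \emph{close} if $\cM,\cT\in\cW_2$ for some choice of $\kappa$.
\end{definition}

\subsection{The maximal torus}
Fix a maximal torus $T$ with Lie algebra $\ft$ and integral lattice $\Lambda=\ker(\exp|_\ft)$. Orthogonality in $\fg$ refers to the $H$-invariant form $-\tr(XY)$. Let $\hW$ be the group of automorphisms of $T$ induced by its normalizer $N_H(T)$. It is finite, contains the Weyl group and preserves $\chi$. By the conjugacy of maximal tori, $H=G\cdot N_H(T)$, and two elements of $T$ are $H$-conjugate if and only if they are $\hW$-conjugate.

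\section{Closure and invariants}

We use the following form of Tannaka--Krein duality, which follows from \cite[Theorem~1]{Schr}.

\begin{lemma}\label{lem:tannaka}
Let $\mathcal S$ be a set of self-adjoint operators on tensor powers of $V$, and let $H_0\subseteq\U(V)$ be the group fixing each of them. Then every $H_0$-invariant element of $\End(V^{\otimes k})$ is a linear combination of tensors obtained from $\mathcal S$ and $\mathrm{id}_V$ by tensor products, permutations of indices and contractions.
\end{lemma}

\begin{theorem}\label{thm:equiv}
For a compact connected group $G\subseteq\U(V)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The loop equations close.
\item[(b)] For some $\kappa$, we have $\int_GF(\cdot,g)\,p_t(g)\dif g\in\cW_n$ for all $n$, all $F\in\cW_{n+1}$ and all $t>0$.
\item[(c)] We have $\int_GF(\cdot,g)\dif g\in\cW_n$ for all $n$ and all $F\in\cW_{n+1}$.
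\item[(d)] We have $\cW_n=\cI_n$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\kappa=-\tr$, the functions in (a) and (b) are $H$-invariant polynomials. So (d) implies (a) and (b). For fixed $F$, the integrals in (b) lie in a finite-dimensional space and converge to the Haar integral as $t\to\infty$. So (b) implies (c).

It remains to deduce (d) from (a) and from (c). In the first case let $\mathcal S=\{K\}$. In the second, let $\mathcal S$ consist of the moment operators $\int_G g^{\otimes a}\otimes(g^{-1})^{\otimes b}\dif g$. In both cases $H_0\subseteq H$. Indeed, $K$ determines the complex span of the $\xi^a$, whose skew-Hermitian part is $\fg$, and the moments determine the Haar measure of $G$ as a measure on $\U(V)$.

By averaging, every $f\in\cI_n$ is a linear combination of functions $\tr\bigl(D\cdot g_{i_1}^{\pm1}\otimes\dots\otimes g_{i_k}^{\pm1}\bigr)$ with $D$ invariant under $H$. By Lemma~\ref{lem:tannaka}, we may thus assume that $f$ is a complete contraction of matrices $g_i^{\pm1}$ with $r$ tensors from $\mathcal S$.

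In case (c), write each of these tensors as an integral over a variable of its own. Then $f$ is an $r$-fold integral of an element of $\cW_{n+r}$, and so $f\in\cW_n$.

In case (a), consider the operation
\[
(\partial F)(g)=\sum_a\frac{\partial^2}{\partial s\,\partial u}\Big|_{s=u=0}F\bigl(g,e^{s\xi^a},e^{u\xi^a}\bigr).
\]
By the Leibniz rule, it turns a product of Wilson loops into a sum of terms, each of which is a product of Wilson loops and one factor $\pm\cM(w,w')$ or $\pm\cT(w,w')$. Hence $\partial$ maps $\cW_{j+2}$ to $\cW_j$ for all $j$. Since $K=\partial(x\otimes y)$, the function $f$ arises from an element of $\cW_{n+2r}$ by $r$ applications of $\partial$. So again $f\in\cW_n$.
\end{proof}

\begin{corollary}\label{cor:derived}
If the loop equations of $G$ close, then so do those of its commutator subgroup $G'$.
\end{corollary}

\begin{proof}
Take a polynomial on $(G')^n$ that is invariant under the normalizer of $G'$. Extend it to $G^n$ and average over $H$. As $H$ normalizes $G'$, this gives an extension in $\cI_n=\cW_n$.
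\end{proof}

\section{Classification}

\subsection{Groups: stabilizers on the maximal torus}
For a subset $\Gamma\subseteq T$, let $\hW_\Gamma$ be its pointwise stabilizer. The next lemma generalizes the calculation in the introduction.

\begin{lemma}\label{lem:reflection}
If the loop equations close, then every non-trivial group $\hW_\Gamma$ contains a reflection of $\ft$.
\end{lemma}

\begin{proof}
Enlarging $\Gamma$, we may assume that $F=\hW_\Gamma$ is minimal among the non-trivial stabilizers, and that $\Gamma$ is a closed subgroup with topological generators $\gamma=(\gamma_1,\dots,\gamma_k)$. Let $U\subseteq\ft$ be the orthogonal complement of the fixed space of $F$. For $0\ne X\in U$, the stabilizer of $\Gamma\cup\exp(\R X)$ is smaller than $F$ and hence trivial. So $F$ acts freely on $U\setminus\{0\}$. If $\dim U=1$, we are done. Suppose that $\dim U\ge2$, so that $F$ contains no reflection.

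There is a non-zero $F$-invariant alternating form $\omega$ on $U$ of some degree $j\ge2$. If $F\subseteq\SO(U)$, take the volume form. Otherwise some element has determinant $-1$ and no eigenvalue $1$, so $\dim U$ is odd. Then every element of $\SO(U)$ has a fixed vector, hence $F=\{\pm1\}$ on $U$, and any non-zero $2$-form will do.

No root is trivial on $\Gamma$, since its reflection would lie in $F$. Thus $T$ is the identity component of the centralizer of $\Gamma$ in $G$. The stabilizer $H_\gamma$ therefore normalizes $T$ and acts on it through $F$. Extend $\omega$ to $\fg$ by orthogonal projection onto $U$; it is then $H_\gamma$-invariant. There is an $H$-equivariant polynomial map $\Omega\colon G^k\to\bigwedge^j\fg_\C^*$ with $\Omega(\gamma)=\omega$. Indeed, by Stone--Weierstrass and averaging, the values at $\gamma$ of such maps form a dense subspace of the finite-dimensional space of $H_\gamma$-invariants. Let $\ell(x)$ be the orthogonal projection of $(x-x^{-1})/2$ to $\fg$. Then
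\[
f(g,x_1,\dots,x_j)=\Omega(g)\bigl(\ell(x_1),\dots,\ell(x_j)\bigr)
\]
belongs to $\cI_{k+j}$.

Given a polynomial on $G^{k+j}$, evaluate it at $(\gamma,e^{X_1},\dots,e^{X_j})$ with $X_i\in U$, take the Taylor term that is linear in every $X_i$, and antisymmetrize. For $f$ the result is $\omega\neq0$. A Wilson loop evaluates to $\chi(\gamma'e^{\sum a_iX_i})$ with $\gamma'\in\Gamma$ and $a_i\in\Z$. The function $X\mapsto\chi(\gamma'e^X)$ is $F$-invariant and so has no linear term on $U$. Hence the term of the loop that is multilinear in $(X_i)_{i\in A}$ vanishes for $|A|=1$ and is symmetric for $|A|\ge2$. For a product of Wilson loops, every non-zero contribution is therefore symmetric in some pair of variables, and the antisymmetrization vanishes. So $f\notin\cW_{k+j}$, contrary to Theorem~\ref{thm:equiv}.
\end{proof}

\begin{theorem}\label{thm:groups}
Let $G\subseteq\U(V)$ be compact and connected, not necessarily irreducible. If the loop equations close, then $G'$ is a direct product of groups $\SU(n)$, $\Sp(n)$ and $\SO(n)$.

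If moreover $G\ne1$ is semisimple and not a proper direct product, then either $G\cong\SU(n)$ and $\hW=S_n$, or $G\cong\Sp(n)$, $\SO(2n+1)$ or $\SO(2n)$ and $\hW$ is the group of all signed permutations.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:derived}, we may assume that $G$ is semisimple. Consider the chambers of the subgroup of $\hW$ generated by reflections. The stabilizer of a chamber in $\hW$ fixes an interior point $X$, so it is trivial by Lemma~\ref{lem:reflection} applied to $\exp(\R X)$. Hence $\hW$ is generated by reflections.

For a reflection $s\in\hW$, let $\pm a_s$ be the generators of the intersection of $\Lambda$ with the $(-1)$-eigenline. Since $y-sy\in\Z a_s$ for $y\in\Lambda$, these vectors form a reduced root system $\Sigma$ with Weyl group $\hW$. It spans $\ft$.

We claim that $\Lambda=\Z\Sigma$. Let $y\in\Lambda\setminus\Z\Sigma$. Translation by $y$ permutes the alcoves of the affine reflection group $\hW\ltimes\Z\Sigma$. So some map $X\mapsto wX+y'$ with $w\in\hW$ and $y'\in y+\Z\Sigma$ preserves an alcove and fixes its barycenter $X_0$. Then $w\ne1$, and $w$ fixes $\exp X_0$. By Lemma~\ref{lem:reflection}, so does a reflection $s$. But then $X_0-sX_0\in\Z a_s$, which places $X_0$ on a wall. This proves the claim.

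Next, suppose that a subset of the simple roots of $\Sigma$ generates a subsystem $\Sigma_0$ of type $G_2$, $C_3$ or $D_4$. Let $U$ be its span, so that $\Lambda\cap U=\Z\Sigma_0$. The Weyl group of $\Sigma_0$ contains $-1_U$, which fixes
\[
\Gamma=\exp(\tfrac12\Z\Sigma_0)\cup\exp(U^\perp).
\]
If a reflection $s$ fixes $\Gamma$, then $a_s\in\Sigma_0$ and $b-sb\in2\Z a_s$ for all $b\in\Sigma_0$. In these three root systems, however, every coroot takes an odd value on some root. This contradicts Lemma~\ref{lem:reflection}.

So every component of $\Sigma$ is of type $A_{n-1}$ with $n\ge3$, or of type $B_n$ with $n\ge1$. In the latter case it consists of the vectors $\pm e_i$ and $\pm e_i\pm e_j$ in the lattice $\Z^n$. The lattice $\Lambda$ is the direct sum of the lattices of the components. Every coroot of $G$ equals $\pm a_s$ or $\pm2a_s$, and the second case requires $s$ to act trivially on $\Lambda/2\Lambda$. Hence $G$ is a direct product with one factor for each component, and the coroots of this factor are a non-empty union of $\hW$-orbits.

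For $A_{n-1}$, the factor is $\SU(n)$. For $B_n$, the coroots may or may not include the vectors $\pm e_i\pm e_j$, and they include the $\pm e_i$, or the $\pm2e_i$, or neither. This gives $\Sp(n)$, $\SO(2n+1)$, $\SO(2n)$, $\Sp(1)^n$ and $\SO(3)^n$.
\end{proof}

\subsection{Representations: zeros of the character}
Now let $G$ be semisimple and let $V$ be irreducible with highest weight $\lambda$. Let $\delta$ be half the sum of the positive roots. For $m\ge2$ and $t\in T$, put
\[
n_m(\mu)=\#\{\alpha>0: m\mid\langle\mu,\alpha^\vee\rangle\},\qquad e_m=n_m(\lambda+\delta)-n_m(\delta),\qquad s(t)=\#\{\alpha>0:t^\alpha=1\}.
\]
By Weyl's dimension formula, the exponent of a prime $p$ in $\dim V$ is
\begin{equation}\label{eq:valuation}
v_p(\dim V)=\sum_{k\ge1}e_{p^k}.
\end{equation}
If $t^m$ is central, we call $\varepsilon(t)=s(t)-n_m(\delta)$ the \emph{excess} of $t$. Note that $\varepsilon(t^k)=\varepsilon(t)$ for $k$ prime to $m$.

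\begin{lemma}\label{lem:vanishing}
If $t^m$ is central, then $\chi|_T$ vanishes at $t$ to order at least $e_m-\varepsilon(t)$. The minimal excess is zero. It is attained by every $t$ with $t^\alpha=e^{2\pi\I/m}$ for all simple roots $\alpha$.
\end{lemma}

\begin{proof}
Write $t=e^Y$ and $l=\lambda+\delta$. Let $W_0$ be generated by the reflections in the roots counted by $n_m(l)$. For $u\in W_0$, the difference $ul-l$ is $m$ times an element of the root lattice. So the numerator of Weyl's character formula at $Y+X$ is
\[
\sum_{w\in W/W_0}\det(w)\,e^{\I\langle wl,Y\rangle}\sum_{u\in W_0}\det(u)\,e^{\I\langle ul,w^{-1}X\rangle},
\]
where $W$ is the Weyl group. Each inner sum vanishes on $n_m(l)$ distinct hyperplanes through $X=0$. The denominator vanishes at $X=0$ to order exactly $s(t)$. This gives the first claim, and the case $\lambda=0$ gives $\varepsilon\ge0$.

For the last claim, $s(t)$ and $n_m(\delta)$ count the positive roots and the positive coroots of height divisible by $m$. These numbers agree, because the number of roots of each height is determined by the exponents of the Weyl group \cite{Kos}.
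\end{proof}

\begin{lemma}\label{lem:product}
If $G$ is semisimple and irreducible and its loop equations close, then $G$ is not a proper direct product.
\end{lemma}

\begin{proof}
Suppose that $G=G_1\times G_2$ with both factors non-trivial. Then $V=V_1\otimes V_2$ and $T=T_1\times T_2$. Choose a prime $p$ dividing $\dim V_1$. By \eqref{eq:valuation} and Lemma~\ref{lem:vanishing}, there is $t_1\in T_1$ with $\tr_{V_1}(t_1^k)=0$ for all $k$ prime to $p$. Let $u\in T_2$ have order $p$.

For every $t_2\in T_2$, all powers of $t_1t_2$ and $t_1ut_2$ have equal traces. Since $\cW_1=\cI_1$, these two elements are $\hW$-conjugate. Finitely many cosets of proper closed subgroups cannot cover $T_2$, so a single $w\in\hW$ works for all $t_2$. It fixes $T_2$ pointwise and hence preserves $T_1$. But $w(t_1)=t_1u\notin T_1$.
\end{proof}

In the next two subsections we assume that $G\neq1$ is semisimple and irreducible and that its loop equations close. By Theorem~\ref{thm:groups} and Lemma~\ref{lem:product}, $V$ is then a faithful representation of a classical group. Let $\tau_k(g)$ be the trace of $g^k$ in the \emph{defining} representation, and write $t\sim t'$ if $t$ and $t'$ are $\hW$-conjugate. By the description of $\hW$, we have $\tau_1\in\cI_1=\cW_1$. We obtain three tests.
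\begin{enumerate}
\item[(T1)] If $\chi(t^k)=\chi(t'^k)$ for all $k\in\Z$, then $t\sim t'$, and in particular $\tau_1(t)=\tau_1(t')$.
\item[(T2)] If, along a curve $t(s)$, all functions $\chi(t(s)^k)$ are stationary at $s=0$, then so is $\tau_1(t(s))$.
\item[(T3)] Suppose that $t^m$ and $t'^m$ are central, that $t\not\sim t'$, and that $t^k\sim t'^k$ whenever $\gcd(k,m)>1$. Then $e_m\le\max\{\varepsilon(t),\varepsilon(t')\}$.
\end{enumerate}
The third test follows from the first and Lemma~\ref{lem:vanishing}.

\subsection{Representations of $\SU(n)$}
Since $\chi$ and $\tau_k$ extend to homogeneous functions on $\U(n)$, the tests apply to unitary matrices with a common determinant.

\begin{lemma}\label{lem:SU}
If $m$ has at most two distinct prime divisors, in particular if $m<30$, then
\begin{equation}\label{eq:SUbound}
e_m\le\#\{j\in\{n-1,n,n+1\}: m\mid j\}.
\end{equation}
Consequently, $\dim V$ divides $n^3-n$.
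\end{lemma}

\begin{proof}
Write $n=cm+r$ with $0\le r<m$. Encode a matrix with $t^m=1$ by $b=\sum_jb_jx^j\in\Z[x]/(x^m-1)$, where $c+b_j$ is the multiplicity of the eigenvalue $e^{2\pi\I j/m}$. Its excess is $\sum_jb_j(b_j-1)/2$.

Let $u=m/p$ for a prime $p\mid m$. If $m$ has a second prime divisor $p'$, let $v=m/p'$. Otherwise choose $v\not\equiv0,\pm u$ if $m\ge4$, and $v=1$ if $m\le3$. If $b-b'=\pm(1-x^u)(1-x^v)$, the corresponding matrices have the same determinant and satisfy the hypotheses of (T3). We choose them as follows.
\begin{itemize}
\item For $2\le r\le m-2$, take $b=1+x^{u+v}+z$ and $b'=x^u+x^v+z$, where $z$ is a sum of $r-2$ distinct monomials other than these four. Both excesses are $0$.
\item For $r=0$, take $b=1-x^v$ and $b'=x^u-x^{u+v}$. Both excesses are $1$.
\item For $r=1$, take $b=1-x^u+x^{u+v}$ and $b'=x^v$. The excesses are at most $1$ if $m\ge3$, and at most $2$ if $m=2$.
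\item For $r=m-1\ge2$, subtract the previous pair from $1+x+\dots+x^{m-1}$. The excesses are unchanged.
\end{itemize}
All multiplicities are non-negative, because $c\ge1$ when $r\le1$. This proves \eqref{eq:SUbound}, and the last claim follows from \eqref{eq:valuation}.
\end{proof}

\begin{proposition}\label{prop:SU}
If $G\cong\SU(n)$, then $V$ is the defining representation or its dual.
\end{proposition}

\begin{proof}
Write $\lambda=\omega_{a_1}+\dots+\omega_{a_k}$ as a sum of fundamental weights. View $l=\lambda+\delta$ as a set of $n$ integers with minimum $0$ and maximum $M=n-1+k$. Then $n_m(l)$ counts the pairs in $l$ that are congruent modulo $m$.

\emph{Case $k\ge3$.} We have $e_M\ge1$ and $M\ge n+2$, so \eqref{eq:SUbound} gives $M\ge30$. Weyl's dimension formula is log-concave in the highest weight. Hence $\dim V$ is at least the geometric mean of the dimensions belonging to $k\omega_{a_1},\dots,k\omega_{a_k}$. The dimension for $k\omega_a$ is the product of $(h+k)/h$ over the heights $h$ of the positive roots that involve the $a$-th simple root. Every height $1,\dots,n-1$ occurs, so $\dim V\ge\binom Mk$.

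For $k\ge4$ this exceeds $n^3-n$. Indeed, $\binom Mk\ge\binom M4>(M-3)^3\ge n^3$ if $n\ge5$, and $\binom{M}{k}\geq\binom{30}{n-1}>n^3-n$ if $n\le4$. So $k=3$ and $n\ge28$. If some $a_i\notin\{1,n-1\}$, then the heights $2,\dots,n-2$ occur at least twice for this index. This improves the bound by the factor $((n^3-n)/24)^{1/3}>6$, which is too much. The remaining dimensions are $n(n+1)(n+2)/6$ and $(n-1)n(n+2)/2$, and neither divides $n^3-n$ for $n\ge28$.

\emph{Case $k=1$.} Here $l=\{0,\dots,n\}\setminus\{n-a\}$ and $\dim V=\binom na$. If $3\le a\le n-3$, then $e_{n-2}=1$, so $n\ge32$ by \eqref{eq:SUbound}. But then $\binom n4>n^3-n$, and $\binom n3$ does not divide $n^3-n$. Up to duality, $a\le2$.

\emph{Case $k=2$.} Here $l=\{0,\dots,n+1\}\setminus\{x,y\}$ with $1\le x<y\le n$, and
\[
\dim V=\frac{y-x}{n+1}\binom{n+1}x\binom{n+1}y .
\]
Suppose that $x\ne1$ and $y\ne n$. Then $e_n=2$, so $n\ge30$. Either $y-x\ge4$, or one of $x,y$ lies in $[3,n-2]$, and in both cases $\dim V>n^3-n$. So we may assume $x=1$ by duality. Then $|\lambda|\equiv-y$ modulo $n$, and faithfulness gives $\gcd(y,n)=1$.

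If $4\le y\le n-3$, then $e_{n-2}\ge1$, so $n\ge32$ and $\dim V\ge3\binom{n+1}4>n^3-n$. If $y=n-1\ge4$, then $\dim V=(n-2)n(n+1)/2$ does not divide $n^3-n$. If $y=n-2\ge4$, then $\dim V=(n-3)(n^3-n)/6$ and $n$ is odd, which forces $n=9$. In this case $e_6=1$, contrary to \eqref{eq:SUbound}. Hence $y\le3$.

\emph{The remaining families.} Up to duality, we still have to exclude the partitions $(1^2)$ for odd $n\ge5$, $(2)$ for odd $n\ge3$, and $(2,1)$ for $n\ge4$. Their characters are
\[
\tfrac12(\tau_1^2-\tau_2),\qquad\tfrac12(\tau_1^2+\tau_2),\qquad\tfrac13(\tau_1^3-\tau_3).
\]
All three violate (T2) along any curve that satisfies, at $s=0$,
\begin{equation}\label{eq:six}
\tau_j=0\ \text{ if }\gcd(j,6)=1,\qquad\dot\tau_j=0\ \text{ if }\gcd(j,6)>1,\qquad\dot\tau_1\ne0 .
\end{equation}
Let $\zeta_m=e^{2\pi\I/m}$. For $n=4$ and $n\ge6$, complete $\diag(e^{\I s},-e^{-\I s},\zeta_3e^{-\I s},-\zeta_3e^{\I s})$ by blocks $\diag(1,-1)$ and $\diag(1,\zeta_3,\zeta_3^2)$. Then $\dot\tau_j=\I j(1-(-1)^j)(1-\zeta_3^j)$, and \eqref{eq:six} holds. Four cases are left.
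\begin{itemize}
\item For $(2)$ and $n=3$ or $5$, take $t=\diag(\zeta_7,\zeta_7^2,\zeta_7^4)$ or $t=\diag(1,1,\zeta_3,\zeta_3,\zeta_3)$. On all non-trivial powers of $t$, the character equals $-1$ or $-3$, respectively. So $t$ and $t^{-1}$ violate (T1).
\item For $(1^2)$ and $n=5$, the elements of order $3$ with $\tau_1=2$ and $\tau_1=-1$ both have $\chi=1$. They violate (T1).
\item For $(2,1)$ and $n=5$, take $\diag(e^{\I s},1,1,-e^{-\I s},-1)$. For odd $j$ we have $\tau_j=1$ and $\dot\tau_j=2\I j$, and for even $j$ we have $\dot\tau_j=0$. So $\tau_j^2\dot\tau_j-\dot\tau_{3j}/3=0$ for all $j$, which violates (T2).\qedhere
\end{itemize}
\end{proof}

\subsection{Representations of $\Sp(n)$ and $\SO(N)$}
Let $n$ be the rank and $N$ the dimension of the defining representation. We may assume $n\ge2$ for $\Sp(n)$.

\begin{lemma}\label{lem:BCD}
The dimension of $V$ divides $N(N+1)$ for $\Sp(n)$, and it divides $2N(N-1)$ for $\SO(N)$.
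\end{lemma}

\begin{proof}
Write $t=(x_1,\dots,x_n)\in\U(1)^n$. Its $\hW$-orbit is determined by the number of points $x_i$ in each \emph{slot} $\{x,x^{-1}\}$. Call a slot \emph{generic} if $x\ne\pm1$. Fix a power $m$ of a prime $p$. We consider the elements with $t^m=1$, except that we take $t^m=-1$ if $G\cong\Sp(n)$ and $p=2$. Up to a central factor, this set contains the element of excess zero from Lemma~\ref{lem:vanishing}.

Filling a slot point by point raises $s(t)$ by the following increments:
\[
\begin{array}{ll}
0,1,2,\dots&\text{for a generic slot},\\
1,3,5,\dots&\text{for the slot $1$ of $\Sp(n)$ and $\SO(2n+1)$},\\
0,2,4,\dots&\text{for the slot $1$ of $\SO(2n)$ and the slot $-1$ of $\SO(N)$}.
\end{array}
\]
The elements of excess zero are those that use $n$ smallest increments. Let $L$ be the largest increment used, and call $m$ \emph{full} if all increments equal to $L$ are used. Counting the increments of each size shows that $m$ is full exactly in the following cases:
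\[
\begin{array}{ll}
m\mid\dim G&\text{for odd }m,\\
m\mid2n&\text{for even $m$ and $\Sp(n)$ or $\SO(2n+1)$},\\
n\equiv0\text{ or }\tfrac m2+1\pmod m&\text{for even $m$ and $\SO(2n)$}.
\end{array}
\]

Call two distinct slots \emph{adjacent} if they have representatives whose ratio is a $p$-th root of unity. Moving one point to an adjacent slot produces a pair as in (T3). Suppose that there are two adjacent generic slots. If $m$ is not full, we can use the increment $L$ in the first but not in the second, and the move keeps the excess at $0$. If $m$ is full, the move raises it to $1$. Hence
\begin{equation}\label{eq:full}
e_m\le0\ \text{ if $m$ is not full},\qquad e_m\le1\ \text{ if $m$ is full}.
\end{equation}
Two adjacent generic slots exist except in the following cases.
\begin{itemize}
\item $m=3$. There are only two slots, and they are adjacent. If $m$ is not full, both have the increment $L$. If $m$ is full, one of them has just used $L$ while the other offers $L+1$ next. So \eqref{eq:full} still holds.
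\item $m=2$ for $\Sp(n)$. The element $t=(\I,\dots,\I)$ has excess zero. If $e_2\ge2$, then $\mathrm d\chi$ vanishes at its odd powers by Lemma~\ref{lem:vanishing}, and at its even powers because they are central. This violates (T2), so $e_2\le1$.
\item $m=2,4$ for $\SO(N)$. The slots $\pm1$ are adjacent. For odd $N$, their increments interlace, which gives $e_m\le1$. For even $N$, both have the increment $L$ if $m$ is not full, and then $e_m\le0$. If $m$ is full, the move between them gives $e_m\le2$.
\end{itemize}
By \eqref{eq:valuation}, the odd part of $\dim V$ divides $\dim G$. Moreover, $v_2(\dim V)\le v_2(2n)$ for $\Sp(n)$ and $v_2(\dim V)\le v_2(4n)$ for $\SO(N)$. For $\SO(2n)$, we use here that only one power of $2$ is full if $n$ is odd, and that the full powers of $2$ divide $n$ if $n$ is even. So $\dim V$ divides $2\dim G$ or $4\dim G$, respectively.
\end{proof}

\begin{proposition}\label{prop:BCD}
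If $G\cong\Sp(n)$ or $\SO(N)$, then $V$ is the defining representation.
\end{proposition}

\begin{proof}
The highest weight is a partition $\lambda$ with at most $n$ rows. For $\SO(2n)$ we have $\lambda_n=0$, since $\chi$ is $\hW$-invariant. For even $N$, faithfulness means that $|\lambda|$ is odd.

By Weyl's formula, the dimension increases when a column is added to $\lambda$. The column $(1^a)$ has dimension $\binom Na$ for $\SO(N)$ and $\binom Na-\binom N{a-2}$ for $\Sp(n)$. The partition $(3)$ has dimension $\binom{N+2}3-N$ and $\binom{N+2}3$, respectively, and $(2,1)$ has dimension $N(N^2-4)/3$. Adding columns until the bound of Lemma~\ref{lem:BCD} is exceeded leaves the following candidates besides $\lambda=(1)$.
\[
\begin{array}{l|l}
\Sp(n)&(2,1),\ (3)\text{ for }N=4,\text{ of dimensions }16,\ 20\\
&(1^3)\text{ for }N=6,8,10,\text{ of dimensions }14,\ 48,\ 110\\\hline
\SO(2n)&(3)\text{ for }N=4,6,8,\text{ of dimensions }16,\ 50,\ 112\\
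&(1^3)\text{ for }N=8,10,12,14,\text{ of dimensions }56,\ 120,\ 220,\ 364\\\hline
\SO(2n+1)&(1^2)\text{ for }N\ge5;\quad(2),\text{ of dimension }(N-1)(N+2)/2\\
&\text{dimensions }7,9,11\ (N=3);\quad30,35,35\ (N=5);\quad35,77\ (N=7)\\
&\text{dimensions }84,126\ (N=9);\quad165\ (N=11);\quad286\ (N=13)
\end{array}
\]
Only the following ones satisfy the divisibility condition.
\begin{itemize}
\item $(1^2)$ for odd $N\ge7$. The curve $(\zeta_3e^{\I s},-\zeta_3e^{-\I s},\zeta_3,\I,\dots,\I)$ has $\dot\tau_j=\I j(1-(-1)^j)(\zeta_3^j-\zeta_3^{-j})$ and satisfies \eqref{eq:six}. This violates (T2).
\item $(1^2)$ for $\SO(5)$, $(1^3)$ for $\SO(8)$ and $\SO(14)$, and $(3)$ for $\SO(8)$. On an element of order $3$ with $\tau_1=z$, these three characters are
\[
\tfrac12(z^2-z),\qquad\tfrac16(z^3-3z^2+2N),\qquad\tfrac16(z^3+3z^2-6z+2N).
\]
Each takes the same value at $z=2$ and $z=-1$, and both traces occur. This violates (T1).
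\item $(3)$ for $\Sp(2)$ and $(1^3)$ for $\Sp(5)$. The characters are $\frac16(\tau_1^3+3\tau_1\tau_2+2\tau_3)$ and $\frac16(\tau_1^3-3\tau_1\tau_2+2\tau_3)-\tau_1$. Take $t=(\zeta_{12},\I)$ and $t=(\zeta_{12},\zeta_{12},\zeta_{12}^5,\I,\I)$, respectively. On every odd power of $t$, either $(\tau_1,\tau_2,\tau_3)=(\pm\sqrt3,-1,0)$ or $\tau_1=\tau_3=0$, so that $\chi=0$. Hence $t$ and $-t$ violate (T1).
\item $(1^3)$ for $\Sp(3)$. With $c_i=x_i+x_i^{-1}$, we have $\chi=c_1c_2c_3+c_1+c_2+c_3$. This equals $-1$ on all non-trivial powers of $(\zeta_5,\zeta_5^2,1)$ and of $(\zeta_5,\zeta_5^2,\zeta_5)$, because there $c_1c_2=c_1+c_2=-1$. This violates (T1).\qedhere
\end{itemize}
\end{proof}

\subsection{Synthesis}

\begin{theorem}\label{thm:main}
Let $G\subseteq\U(N)$ be a compact connected subgroup that acts irreducibly on $\C^N$. The equivalent conditions of Theorem~\ref{thm:equiv} hold if and only if $G$ is conjugate to $\U(N)$, $\SU(N)$, $\SO(N)$ or $\Sp(N/2)$.
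\end{theorem}

\begin{proof}
For these groups, closure follows from the classical completeness relations, see \cite[Section~5]{DM}.

Conversely, suppose that the loop equations close, and that $N\geq2$. By Schur's lemma, $G=G'$ or $G=\U(1)\cdot G'$, and $G'$ is irreducible. By Corollary~\ref{cor:derived} and Propositions~\ref{prop:SU} and~\ref{prop:BCD}, we may assume that $G'$ is $\SU(N)$, $\SO(N)$ or $\Sp(N/2)$. It remains to exclude $G=\U(1)\cdot G'$ in the last two cases for $N\ge3$.

Choose $t\in G'$ with characteristic polynomial $x^N+(-1)^N$. Then $\zeta_Nt\in G$ has the same spectrum as $t$ but does not lie in $G'$. As $H$ preserves $G'$, the two elements are not $H$-conjugate. Hence $\cW_1\ne\cI_1$.
\end{proof}

\section{The $7$-dimensional representation of $G_2$}

Let $G_2\subseteq\SO(7)$ be the stabilizer of the octonionic structure constants $\psi_{ijk}$, and let $\Psi_r$ be the matrix $(\psi_{rij})_{ij}$. The merging formulas of \cite[Section~5.5]{DM} involve, besides Wilson loops, the invariant
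\[
\Theta(x,y)=\sum_{r=1}^7\tr(x\Psi_r)\tr(y\Psi_r).
\]

\begin{theorem}\label{thm:G2}
For every $n$, each polynomial on $G_2^n$ that is invariant under simultaneous conjugation has the form
\begin{equation}\label{eq:G2}
P_0+\sum_jP_j\,\Theta(w_j,w_j')
\end{equation}
with $P_j\in\cW_n$ and words $w_j,w_j'$. The function $\Theta$ itself does not lie in $\cW_2$.
\end{theorem}

For the proof we pass to the complex groups. Let $\widetilde G=\Spin(7,\C)$, and let $S=\C^8$ be its spin representation, with invariant symmetric form $\langle\cdot,\cdot\rangle$ and $q(s)=\langle s,s\rangle$. The kernel of $\widetilde G\to\SO(7,\C)$ acts on $S$ as $\{\pm1\}$. We use two known facts.
\begin{enumerate}
\item[(F1)] The orbits of $\widetilde G$ on $S\setminus\{0\}$ are the level sets of $q$. The stabilizer $L$ of a suitable $s_0$ with $q(s_0)=1$ maps isomorphically onto $G_2(\C)\subseteq\SO(7,\C)$, see \cite{Igu}.
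\item[(F2)] For a connected reductive group $L\subseteq\mathrm{SL}(S)$, the algebra $\C[L^n]^L$ is integral over the subalgebra generated by the traces of words, see \cite{Vin} and \cite[Section~2]{LS}.
\end{enumerate}
Consider the varieties
\[
X=\mathbb P(S)\times\widetilde G^n,\qquad Z=\{([s],g)\in X: g_is=s\text{ for all }i\}.
\]

\begin{lemma}\label{lem:Z}
The projection $Z\to\mathbb P(S)$ is smooth. Every regular function on $Z$ is the restriction of a regular function on $\widetilde G^n$.
\end{lemma}

\begin{proof}
We have $\langle g_is-s,g_is+s\rangle=0$ on $X$, and $g_is+s\ne0$ near $Z$. So, near a point of $Z$, the eight components of $g_is-s$ generate the same ideal as seven of them. By (F1), the map $g\mapsto gs$ has rank $7$ for every $s\ne0$. Hence these $7n$ functions have independent differentials along the fibers of $X\to\mathbb P(S)$. This proves smoothness, and it shows that they form a regular sequence generating the ideal sheaf $\mathcal J$ of $Z$.

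For each $i$, consider the complex
\[
\cO(-2)\xrightarrow{\ g_is+s\ }S\otimes\cO(-1)\xrightarrow{\ \langle g_is-s,\,\cdot\,\rangle\ }\cO
\]
on $X$, placed in degrees $2,1,0$. Let $C$ be the free graded-commutative $\cO$-algebra on the terms of degree $1$ and $2$ of these $n$ complexes, with the differential extended as a derivation. Then $C_j$ is a direct sum of copies of $\cO(-j)$.

We claim that $C$ resolves $\cO_Z$. Away from $Z$, the unit is locally a boundary, so $C$ is exact. Near a point of $Z$, extend each $b_i=g_is+s$ to a local frame of $S\otimes\cO(-1)$. Then $C$ is the tensor product of the Koszul complex of the regular sequence above with the algebras $\bigwedge[b_i]\otimes\cO[y_i]$, where $\mathrm dy_i=b_i$. In characteristic zero, the latter are homotopy equivalent to $\cO$. This proves the claim.

Thus $\dots\to C_2\to C_1\to\mathcal J\to0$ is exact. Since $\widetilde G^n$ is affine, coherent cohomology on $X$ vanishes above degree $7$. Moreover, $H^j(X,C_j)=0$ for $1\le j\le7$, because $H^j(\mathbb P^7,\cO(-j))=0$. Dimension shifting gives $H^1(X,\mathcal J)=0$. So $\C[\widetilde G^n]=H^0(X,\cO)$ maps onto $H^0(Z,\cO_Z)$.
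\end{proof}

\begin{proposition}\label{prop:spin}
The restriction map $\C[\widetilde G^n]^{\widetilde G}\to\C[L^n]^L$ is surjective.
\end{proposition}

\begin{proof}
Let $f\in\C[L^n]^L$, and let $Z^\circ\subseteq Z$ be the open set where $q(s)\ne0$. By (F1), it is a homogeneous bundle over $\widetilde G/(\pm L)$ with fiber $L^n$. So $\tilde f(k[s_0],kgk^{-1})=f(g)$ defines a regular function on $Z^\circ$. This set is dense in $Z$, because smooth maps are open.

By (F2), $\tilde f$ satisfies a monic equation whose coefficients are polynomials in traces of words, and these are regular on all of $Z$. As $Z$ is smooth, $\tilde f$ extends regularly to $Z$. By Lemma~\ref{lem:Z}, it is the restriction of some $F\in\C[\widetilde G^n]$. Averaging over a maximal compact subgroup makes $F$ invariant without changing its restriction to $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G2}]
Let $f\in\C[L^n]^L$, and extend it to an invariant $F$ on $\widetilde G^n$. For $s\in S$, put
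\[
F'(g,s)=\sum_{\eta\in\{\pm1\}^n}F(\eta_1g_1,\dots,\eta_ng_n)\;q\Bigl(\frac{1+\eta_1g_1}2\cdots\frac{1+\eta_ng_n}2\,s\Bigr).
\]
If $g\in L^n$ and $s=s_0$, only the term $\eta=(1,\dots,1)$ survives, so $F'(g,s_0)=f(g)$. The function $F'$ is $\widetilde G$-invariant, quadratic in $s$, and unchanged when some $g_i$ is replaced by $-g_i$. It therefore descends to an invariant function on $\SO(7,\C)^n\times\mathrm{Sym}^2S$ that is linear in the second argument.

Now $\mathrm{Sym}^2S\cong\C\oplus\bigwedge^4\C^7$. The element $-1\in\mathrm O(7,\C)$ acts trivially on this space and, by conjugation, on $\SO(7,\C)^n$. So $F'$ is invariant under $\mathrm O(7,\C)$, and it extends to an invariant of $n$ arbitrary matrices. By Weyl's first fundamental theorem for the orthogonal group, it is a linear combination of complete contractions. Transposes are inverses on the group, so the $4$-form $\varphi$ can only enter through a single factor $\sum\varphi_{ijkl}\,w(g)_{ij}\,w'(g)_{kl}$, and all other factors are Wilson loops.

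The $4$-form belonging to $s_0$ is $G_2$-invariant. Hence it is a multiple of
\[
\sum_r\psi_{rij}\psi_{rkl}-\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk},
\]
and the factor above is a multiple of $\Theta(w,w')-\tr(ww'^{-1})+\tr(ww')$. This proves \eqref{eq:G2}. If $\Theta$ were in $\cW_2$, we would get $\cW_n=\cI_n$ for all $n$, contrary to Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Haar measure and Brownian motion]
For $G_2\subseteq\SO(7)$ and $\nu=1$ or $\nu=p_t$, every integral \eqref{eq:intro} has the form \eqref{eq:G2} as a function of its coefficients. For each of the two, some of these integrals are not polynomials in Wilson loops.
\end{corollary}

\begin{proof}
The integrals are invariant polynomials. The second claim follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Wilson action]
Consider $G_2$ lattice gauge theory on a finite connected graph, with density proportional to $e^{\beta A}$, where $A=\sum_p\tr g(p)$ is the sum over the plaquettes. Let $\mathcal E$ be the span of the products of Wilson loops with at most one further factor $\Theta(g(l),g(l'))$, where $l$ and $l'$ are loops with a common base point. For every $F\in\mathcal E$ and every edge $e$, both observables in the loop equation
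\[
\mathbb E\bigl[\Delta_eF\bigr]+\beta\,\mathbb E\bigl[\langle\mathrm d_eA,\mathrm d_eF\rangle\bigr]=0
\]
belong to $\mathcal E$.
\end{corollary}

\begin{proof}
The equation follows from integration by parts in the variable $g(e)$. Gauge fixing along a spanning tree identifies the gauge-invariant polynomials with the invariants on some $G_2^n$. By Theorem~\ref{thm:G2}, they form exactly the space $\mathcal E$, and both observables are of this kind.
\end{proof}

\begin{remark}
Theorem~\ref{thm:G2} implies in particular that a product $\Theta(g_1,g_2)\Theta(g_3,g_4)$ can be rewritten with a single $\Theta$ in each term. Our proof shows that such identities exist, but it does not give their coefficients.
\end{remark}

\end{document}
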